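\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\EI}{\mathrm{Error}_{I}}
\newcommand{\EII}{\mathrm{Error}_{II}}

\title{Auditing Differential Privacy over All Neighboring Datasets:\\ A Factor of Two in General, No Loss under Monotone Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

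\begin{abstract}
Differential privacy (DP) constrains every pair of neighboring datasets, but finite-sample guarantees for black-box audits usually concern one fixed pair. We study audits of the full claim: accept private mechanisms, and reject those that are far, on typical data, from every mechanism that is private on all datasets. The problem has a sharp threshold. For datasets of $m$ records, polynomially many single-pair audits separate $\varepsilon$-DP mechanisms from those far from $2\varepsilon$-DP. For any factor below two, every auditor must inspect $e^{\Omega(m)}$ datasets, even if it is adaptive and sees the output distributions exactly. The hard instances are exponential mechanisms with $m$ outputs. Under the monotone likelihood ratio (MLR) assumption of Shi and Ma, the loss disappears. For every nondegenerate trade-off function $f$, a number of runs nearly linear in $m$ certifies closeness to a mechanism that is exactly $f$-DP. This dependence on $m$ is optimal up to logarithms.
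\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} promises that no single record has much influence on the output of an algorithm, whatever the other records are. Implementations can break this promise, and their code is often unavailable to those who rely on them. Black-box auditing tries to check the promise by running the algorithm on chosen inputs.

The statistical theory of such audits is well developed for \emph{point} privacy, where two neighboring datasets are fixed in advance. Shi and Ma \cite{SM} showed that the two error probabilities of a point audit cannot both be small in general, and that they can under an MLR assumption. They proposed point audits as a building block for auditing the actual definition, and left open how that larger problem should be formulated.

The difficulty is that an auditor sees a vanishing fraction of the neighboring pairs. Suppose that every pair it examines is private. One would like to conclude that any remaining violations are immaterial, in the sense that they could be removed without changing how the mechanism behaves on real data. This paper shows that the conclusion holds if $\varepsilon$ is doubled, that no smaller factor can be certified in general, and that MLR removes the loss.

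\paragraph{Main contributions.}
\begin{itemize}
\item We pose full auditing as a test between privacy and distance from privacy (Section~\ref{sec:setup}). Its conclusion refers to a mechanism that is private on all datasets.
\item We prove that the price of passing from point privacy to full pure DP is exactly a factor of two in $\varepsilon$. Polynomially many point audits achieve this factor (Theorem~\ref{thm:two}), and any smaller one requires exponentially many datasets (Theorem~\ref{thm:lower}). The lower bound extends, in a weaker quantitative form, to Gaussian DP.
\item Under MLR, we give an auditor that loses nothing in $f$ and uses $\widetilde O(m)$ runs at fixed accuracy, however many values a record can take (Theorem~\ref{thm:mlr}). Its type I error is controlled without MLR. Order $m$ datasets are necessary (Theorem~\ref{thm:linear}).
\item As a step toward this result, we show that an MLR mechanism that is nearly $f$-DP is close, on every dataset, to one that is exactly $f$-DP (Theorem~\ref{thm:stable}). The bound does not depend on $m$ or on the range of the outputs.
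\end{itemize}

\subsection{Related work}

Shi, Wang and Ma \cite{SWM} extended the point audits of \cite{SM} to pairs whose Neyman--Pearson regions lie in a class of finite VC dimension, and showed that finiteness is necessary in that framework. Kutta et al.\ \cite{KDWZ} developed sequential audits. These guarantees concern a given pair of datasets.

Two earlier papers address all pairs. Gilbert and McMillan \cite{GM} showed that worst-case verification is infeasible, and studied random DP, which requires privacy only for most pairs. Dixit, Jha, Raskhodnikova and Thakurta \cite{DJRT} connected privacy testing under product distributions to Lipschitz testing \cite{JR}. Their tester evaluates output probabilities on a finite range, and certifies the privacy inequalities outside an exceptional set of datasets. Our formulation follows this property-testing viewpoint, but the comparison mechanism is allowed no exceptional set. Borgs, Chayes, Smith and Zadik \cite{BCSZ} proved that an $\varepsilon$-DP mechanism on a subset of datasets extends to a $2\varepsilon$-DP mechanism on all of them.

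Theorem~\ref{thm:two} combines the normalization step of \cite{BCSZ} with coordinatewise repair in the style of \cite{JR}. We include it to locate the threshold. The main new results are Theorems~\ref{thm:lower}, \ref{thm:mlr} and~\ref{thm:stable}. The proof of Theorem~\ref{thm:mlr} adapts the dimension reduction of Chakrabarty, Dixit, Jha and Seshadhri \cite{CDJS} from grids to Hamming products, and uses Levin's allocation of samples across scales (see \cite{BRY}). Mixing with a uniform distribution to remove an additive privacy error is a known device \cite{LWMW}, whose cost depends on the size of the output space. Theorem~\ref{thm:stable} uses MLR to avoid that dependence. Theorem~\ref{thm:linear} transfers a lower bound from \cite{JR}.

\section{Background and Problem Formulation}\label{sec:setup}

\subsection{$f$-Differential Privacy}

A dataset is an element of $\cX=\cX_1\times\dots\times\cX_m$, where the $\cX_i$ are finite sets of arbitrary size. Two datasets are neighbors if they differ in at most one record. A mechanism $\cA$ assigns an output law $P_D=\cA(D)$ to each dataset. A trade-off function is a continuous, convex, nonincreasing $f:[0,1]\to[0,1]$ with $f(x)\le 1-x$.

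\begin{definition}[$f$-DP, \cite{DRS}]
The mechanism $\cA$ is $f$-DP if $1-\E_{P_{D'}}\phi\ge f(\E_{P_D}\phi)$ for all neighbors $D,D'$ and all tests $\phi$ with values in $[0,1]$.
\end{definition}

The choice $f_{\varepsilon,\delta}(x)=\max\{0,\,1-\delta-e^\varepsilon x,\,e^{-\varepsilon}(1-\delta-x)\}$ gives $(\varepsilon,\delta)$-DP, and we write $f_\varepsilon=f_{\varepsilon,0}$. Gaussian DP corresponds to $G_\zeta(x)=1-\Phi(\Phi^{-1}(x)+\zeta)$, where $\Phi$ is the standard normal CDF.

It is convenient to encode $f$ by the region
\[
K=\{(x,y)\in[0,1]^2:\ f(x)\le 1-y,\ f(y)\le 1-x,\ f(1-x)\le y,\ f(1-y)\le x\}.
\]
This set is closed and convex and contains the diagonal. It is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(1-x,1-y)$. A mechanism is $f$-DP exactly when $(P_D(E),P_{D'}(E))\in K$ for all neighbors and all events $E$.

Put $K_\gamma=K+[-\gamma,\gamma]^2$. We call two laws $P,Q$ \emph{$\gamma$-compatible} if $(P(E),Q(E))\in K_\gamma$ for every event $E$. Since $K_\gamma$ is convex, applying a common Markov kernel preserves compatibility.

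We call $f$ \emph{nondegenerate} if it is neither $0$ nor $1-x$. Its fixed point $x_f$ then lies in $(0,1/2)$, and we set
\[
\kappa=\min\{x_f,\ 1/2-x_f\}\in(0,1/4].
\]

\subsection{Black-Box Auditing of Full Differential Privacy}

An auditor $\pi$ chooses datasets, possibly adaptively, receives independent outputs of $\cA$ on them, and then accepts or rejects. It cannot be asked to reject every nonprivate mechanism, for the following standard reason (cf.\ \cite{GM}).

\begin{example}
Let $\cA$ output a fair coin, except on one secret dataset where it always outputs $1$. Then $\cA$ is not $\varepsilon$-DP for any $\varepsilon$. Distinguishing it from a fair coin requires inspecting a constant fraction of $\cX$.
\end{example}

This violation can be removed by changing $\cA$ on a single dataset. We ask the auditor to detect the violations that cannot be removed cheaply. Let $\mu=\mu_1\times\dots\times\mu_m$ describe the population, and assume that the auditor can sample from each $\mu_i$.

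\begin{definition}[Distance to Privacy]
For a trade-off function $g$, let
\[
d_\mu(\cA,g)=\inf_{\cB}\ \E_{D\sim\mu}\,\TV\big(\cA(D),\cB(D)\big),
\]
where $\cB$ ranges over the mechanisms that are $g$-DP on all of $\cX$.
\end{definition}

The expectation equals the total variation distance between the joint laws of the dataset and the output under $\cA$ and under $\cB$. Hence, if $d_\mu(\cA,g)\le\rho$, every bound that $g$-DP gives on the success probability of an attack on data drawn from $\mu$ also holds for $\cA$, up to an additive $\rho$. The attacker may have arbitrary side information about the data. Our testing problem is
\[
H_0:\ \cA\text{ is $f$-DP},\qquad\text{versus}\qquad H_1:\ d_\mu(\cA,g)>\rho .
\]

\begin{definition}[Errors of a Full Audit]
Within a given class of mechanisms, $\EI(\pi,f)$ is the supremum of the rejection probability under $H_0$, and $\EII(\pi,g,\rho)$ is the supremum of the acceptance probability under $H_1$. The audit is \emph{lossless} if $g=f$.
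\end{definition}

An \emph{$i$-line} is a set of datasets obtained by fixing all records except the $i$th. The notation $\widetilde O$ hides factors that are polylogarithmic in the displayed parameters and in the inverse error probability.

\section{From Point Audits to Full Audits}

The simplest full auditor applies a point audit to random neighbors. It draws $D\sim\mu$ and a uniform index $i$, and forms $D'$ by resampling the $i$th record. Point audits need some restriction on the outputs \cite{SM}, and we use the one from \cite{SWM}. Write $p_D$ for the density of $P_D$ with respect to a common dominating measure.

\begin{theorem}\label{thm:two}
Let $\varepsilon>0$ and $\rho,\alpha\in(0,1)$. Suppose that for all neighbors the set $\{p_D>e^\varepsilon p_{D'}\}$ belongs, up to null sets, to a known class $\mathcal S$ of VC dimension $V\ge1$ that satisfies the usual measurability conditions. There is an auditor that examines $\widetilde O(m^2/\rho^2)$ random pairs, uses $\widetilde O(e^{2\varepsilon}Vm^6/\rho^6)$ runs, and satisfies
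\[
\EI(\pi,f_\varepsilon)\le\alpha,\qquad \EII(\pi,f_{2\varepsilon},\rho)\le\alpha .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:two}. The hypothesis holds with $V=k$ for every mechanism with $k$ possible outputs.

\subsection{A Factor below Two is Impossible in General}

A better auditor might search for bad pairs adaptively, or compare many datasets at once. The next theorem shows that no such strategy improves the factor. It grants the auditor the exact law $P_D$ for each dataset it inspects, so the obstruction is unrelated to the difficulty of point audits.

\begin{theorem}\label{thm:lower}
Fix $L\in[1,2)$ and $\varepsilon,\zeta>0$. There is $c>0$ such that, for all large $m$, each of the following holds for mechanisms with outputs in $\{1,\dots,m\}$ and a suitable uniform distribution $\mu$ on records of $O(m)$ bits.
\begin{enumerate}
\item[(a)] Every auditor that inspects at most $e^{cm}$ datasets satisfies
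\[
\EI(\pi,f_\varepsilon)+\EII(\pi,f_{L\varepsilon,\,c/m},\,c)\ge 1-e^{-cm}.
\]
\item[(b)] Every auditor that inspects at most $e^{m^c}$ datasets satisfies
\[
\EI(\pi,G_\zeta)+\EII(\pi,G_{L\zeta},\,m^{-2})\ge 1-e^{-m^c}.
\]
\end{enumerate}
The auditor may be randomized, adaptive and computationally unbounded, and may observe $P_D$ exactly.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}.

The hard instances are exponential mechanisms \cite{MT}. Each record is a pair $(t_j,v_j)$, and
\begin{equation}\label{eq:exp}
P_D(j)\ \propto\ \lambda^{s_j(D)},\qquad s_j(D)=\mathbf 1\{t_j=1\}+b(j,v_{-j}),\qquad j=1,\dots,m,
\end{equation}
where $v_{-j}$ omits the $j$th entry and $b$ takes values in $\{0,1\}$. The scores have sensitivity one. The standard analysis gives $2\log\lambda$-DP, with one $\log\lambda$ for the numerator and one for the normalizing constant. If few of the labels $b(j,v_{-j})$ equal one on every dataset, the normalizing constant barely moves and the second term is unnecessary.

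Now hide exponentially rare datasets on which all $m$ labels equal one. For each $j$, such a dataset has typical-looking neighbors on which output $j$ has probability about $\lambda^2/m$. An $\varepsilon'$-DP mechanism that keeps those probabilities must give every output probability at least about $e^{-\varepsilon'}\lambda^2/m$ on the hidden dataset. This forces $\varepsilon'$ to be nearly $2\log\lambda$. The hidden datasets thus constrain the mechanism on a constant fraction of all inputs, although the auditor cannot find them. In other words, a black-box audit cannot decide whether it was safe to drop the factor of two from an exponential mechanism.

\section{Lossless Auditing under the MLR Assumption}

Now let the outputs be real. For laws with densities $p,q$ with respect to a common measure, write $P\preceq Q$ if
\begin{equation}\label{eq:lr}
p(y)q(y')\ge p(y')q(y)\qquad\text{for all }y<y'.
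\end{equation}

\begin{assumption}[MLR]\label{as:mlr}
The output laws of $\cA$ can be listed as $P^{(0)},\dots,P^{(J)}$, with a choice of densities such that $P^{(a)}\preceq P^{(b)}$ whenever $a<b$.
\end{assumption}

\begin{remark}
Since the likelihood ratio order is transitive, this is the assumption of \cite{SM}, with discrete laws also allowed. It covers an arbitrary real statistic plus independent log-concave noise, one-parameter natural exponential families, and every mechanism with binary output. The auditor is not told the laws, their order, or which dataset produces which law.
\end{remark}

\begin{algorithm}[H]
\caption{Line auditor for full $f$-DP}\label{alg}
\begin{enumerate}
\item \textbf{Input:} a nondegenerate $f$, parameters $\rho,\alpha\in(0,1)$, and sample access to $\mu$ and $\cA$.
\item \textbf{Initialize:} let $N$ be the least power of two with $N\ge512\,m\rho^{-1}\log(2/\alpha)$. For a small universal constant $c_0>0$, set
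\[
\gamma=\frac{c_0\kappa^2\rho^2}{\log(1/(\kappa\rho))},\qquad n=\Big\lceil\frac{2}{\gamma^2}\log\frac{4N\log_2N}{\alpha}\Big\rceil .
\]
\item \textbf{For} $r=2,4,8,\dots,N$, repeat $N/r$ times:
\begin{enumerate}
\item Draw $D\sim\mu$ and a uniform $i$. Form $D_1,\dots,D_r$ by independently resampling record $i$.
\item Run $\cA$ on each $D_a$ a total of $n$ times, and let $\widehat F_a$ be the empirical CDF.
\item \textbf{Reject} if $(\widehat F_a(y),\widehat F_b(y))\notin K_{\gamma/2}$ for some $a,b,y$.
\end{enumerate}
\item \textbf{Accept} if no rejection occurred.
\end{enumerate}
\end{algorithm}

The analysis of Algorithm~\ref{alg} has three steps.
\begin{enumerate}
\item Step 1: We join the output laws by a path and reparametrize it, so that compatibility corresponds to distance at most one. The mechanism becomes an unknown real function on $\cX$.
\item Step 2: If the algorithm is likely to accept, this function nearly has oscillation at most one on an average line. It then agrees with a Lipschitz function on most datasets. This yields a nearby mechanism for which all neighbors are $2\gamma$-compatible.
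\item Step 3: We remove the remaining tolerance $2\gamma$, including on events too rare to be observed.
\end{enumerate}

\begin{theorem}\label{thm:mlr}
For every nondegenerate $f$ and every product distribution $\mu$, Algorithm~\ref{alg} inspects $\widetilde O(m/\rho)$ datasets and uses $\widetilde O(m/(\kappa^4\rho^5))$ runs. Over all real-valued mechanisms, $\EI(\pi,f)\le\alpha$. Over mechanisms satisfying Assumption~\ref{as:mlr},
\[
\EII(\pi,f,\rho)\le\alpha .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:mlr}. The same $f$ appears in both errors. For instance, an audit of pure $\varepsilon$-DP certifies closeness to a mechanism with the same $\varepsilon$ and with $\delta=0$. This rests on Step 3, which we state separately.

\begin{theorem}\label{thm:stable}
Let $f$ be nondegenerate and let $\gamma,\eta\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
192\,\gamma\,\lceil\log_{3/2}(70/\gamma)\rceil\le\kappa^2\eta^2 .
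\end{equation}
Suppose that $\cA$ satisfies Assumption~\ref{as:mlr} and that its output laws on any two neighbors are $\gamma$-compatible. Then there is an $f$-DP mechanism $\cB$ with $\TV(\cA(D),\cB(D))\le8\eta$ for every $D$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:stable}. Finally, the dependence of Theorem~\ref{thm:mlr} on $m$ cannot be improved beyond logarithms.

\begin{theorem}\label{thm:linear}
Let $f$ be nondegenerate and let $\mu$ be uniform on $\{0,1\}^m$. There is $\rho_f>0$, depending only on $f$, such that any auditor with $\EI(\pi,f)\le1/3$ and $\EII(\pi,f,\rho_f)\le1/3$ over mechanisms with binary output inspects $\Omega(m)$ datasets.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:linear}.

\section{Conclusions and discussions}

Point audits do suffice to audit privacy over all neighboring datasets, once the alternative is expressed as distance to a private mechanism. For pure DP this costs a factor of two in $\varepsilon$, and no auditor of subexponential cost avoids it. Under MLR there is no loss, for any nondegenerate trade-off function.

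Several questions remain. For Gaussian DP without MLR we prove only the lower bound, and we do not know whether a factor of two is attainable. That lower bound, like the one for pure DP, uses long records and does not settle the case of binary records. The powers of $\rho$ in our upper bounds are not claimed to be optimal. Finally, we assume independent records, and we show that the nearby private mechanism exists without giving an efficient way to run it.

\appendix

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Here and in Appendix~\ref{app:mlr} we assume that each $\mu_i$ has full support. This loses nothing: a private mechanism on the support extends to $\cX$ by replacing each record of mass zero with a fixed record of positive mass.

We need a clipping operator in two settings. In the \emph{additive} setting, functions are real and $\sigma(s)=s+1$. In the \emph{multiplicative} setting, functions are nonnegative and $\sigma(s)=\lambda s$ with $\lambda=e^\varepsilon$. Call $v:\cX\to\R$ \emph{$i$-regular} if $v(D)\le\sigma(v(D'))$ for all $D,D'$ on a common $i$-line.

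\begin{lemma}\label{lem:clip}
In either setting there are operators $T_1,\dots,T_m$ with the following properties.
\begin{enumerate}
\item[(i)] $T_iv$ is $i$-regular, and $T_iv=v$ if $v$ is $i$-regular.
\item[(ii)] If $v$ is $j$-regular, so is $T_iv$.
\item[(iii)] $\E_\mu|T_iv-T_iw|\le\E_\mu|v-w|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on one $i$-line, with expectations under $\mu_i$. Let $s=s(v)$ be the smallest solution, nonnegative in the multiplicative setting, of
\begin{equation}\label{eq:balance}
\E(v-\sigma(s))_+=\E(s-v)_+ .
\end{equation}
The left side minus the right side is continuous and nonincreasing in $s$, and nondecreasing in $v$. It is negative for large $s$. It is positive for very negative $s$ in the additive setting, and nonnegative at $s=0$ in the multiplicative one. So $s(v)$ exists and is monotone in $v$. Also $s(\sigma\circ v)=\sigma(s(v))$.

Define $T_iv=\min\{\max\{v,s\},\sigma(s)\}$. This operator is monotone, commutes with $\sigma$, and preserves the mean by \eqref{eq:balance}. Its output is $i$-regular. If $v$ is $i$-regular, the two sides of \eqref{eq:balance} cannot both be positive, so both vanish. This proves (i).

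For (ii), let $j\ne i$, and let $v',v''$ be the restrictions of $v$ to two $i$-lines that differ only in coordinate $j$. Then $v'\le\sigma\circ v''$, so $T_iv'\le\sigma\circ T_iv''$. For (iii), we use the argument of \cite{CT}:
\[
\E(T_iv-T_iw)_+\le\E\big(T_i\max\{v,w\}-T_iw\big)=\E(v-w)_+ .
\]
Adding the same bound with $v,w$ exchanged finishes the proof.
\end{proof}

Let $H(P,Q)=\sup_E\{P(E)-\lambda Q(E)\}=\int(p-\lambda q)_+$. Let $\delta_i=\E H(P_D,P_{D'})$, where $D\sim\mu$ and $D'$ resamples record $i$, and put $\bar\delta=m^{-1}\sum_i\delta_i$.

\begin{lemma}\label{lem:two}
Every mechanism satisfies $d_\mu(\cA,f_{2\varepsilon})\le2m\sqrt{\bar\delta}$.
\end{lemma}

\begin{proof}
Use the multiplicative setting. On one line, let $\ell$ be the common value in \eqref{eq:balance}, and let $v'$ be an independent copy of $v$. We have $\ell\le s\,\PP(v'\le s)$ and $s\le\E T_iv=\E v$. Also $\E(v-\lambda v')_+\ge\ell\,\PP(v'\le s)$. Therefore
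\[
\E|T_iv-v|=2\ell\le2\sqrt{\E v\cdot\E(v-\lambda v')_+}.
\]
Apply this to $v_y(D)=p_D(y)$ for each output $y$. Averaging over lines, integrating over $y$ and using Cauchy--Schwarz gives $\int\E_\mu|T_iv_y-v_y|\le2\sqrt{\delta_i}$.

Let $q_D(y)=(T_m\cdots T_1v_y)(D)$. By (i) and (ii), $q_D\le\lambda q_{D'}$ for all neighbors. By (iii) and the triangle inequality,
\[
\E_\mu\|q_D-p_D\|_1\le2\sum_i\sqrt{\delta_i}\le2m\sqrt{\bar\delta}.
\]
The masses $Z_D=\int q_D$ have mean one and satisfy $Z_D\le\lambda Z_{D'}$, so they are positive and finite. Hence $q_D/Z_D$ defines a $2\varepsilon$-DP mechanism. Its total variation distance from $P_D$ is at most $\frac12(\|q_D-p_D\|_1+|Z_D-1|)\le\|q_D-p_D\|_1$.
\end{proof}

Set $\gamma=\rho^2/(8m^2)$ and draw $M=\lceil\gamma^{-1}\log(2/\alpha)\rceil$ random pairs. The VC inequality \cite{DL} states that $n$ samples estimate all probabilities of sets in $\mathcal S$ to within $C\sqrt{(V+\log(1/\beta))/n}$, with probability at least $1-\beta$. So $O(\lambda^2\gamma^{-2}(V+\log(M/\alpha)))$ runs per dataset give accuracy $\gamma/(8\lambda)$ for all $2M$ datasets, with probability at least $1-\alpha/2$. Reject if
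\[
\sup_{S\in\mathcal S}\{\widehat P_D(S)-\lambda\widehat P_{D'}(S)\}>\gamma/2
\]
for some sampled pair. On the accuracy event, an $\varepsilon$-DP mechanism is accepted, and any sampled pair with $H>\gamma$ causes rejection.

If $d_\mu(\cA,f_{2\varepsilon})>\rho$, Lemma~\ref{lem:two} gives $\bar\delta>2\gamma$. Since $H\le1$, a random pair has $H>\gamma$ with probability at least $\gamma$. Such a pair is sampled with probability at least $1-\alpha/2$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $m\ge4$ and $\lambda\ge1$, and let $1/p$ be an integer in $[2,m]$. Put
\[
\tau=5\lambda^2p,\qquad N=\lceil e^{pm/6}\rceil .
\]
Records $(t_j,v_j)$ are uniform on $\{1,\dots,1/p\}\times\mathbb Z_N$. In this appendix, a \emph{line} is an axis-parallel line $(j,v_{-j})$ in $\mathbb Z_N^m$. Each labeling $b$ of the lines by $\{0,1\}$ defines a mechanism through \eqref{eq:exp}. Call a point $v$ \emph{heavy} if more than $2pm$ of the $m$ lines through it have label one. We use the Chernoff bound $\PP(\mathrm{Bin}(m,p)>2pm)\le e^{-pm/3}$.

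Consider three random labelings.
\begin{itemize}
\item In $b^{\rm rand}$, the labels are independent Bernoulli$(p)$.
\item To obtain $b^{\rm yes}$, start from $b^{\rm rand}$ and reset to zero every line that contains a heavy point. No heavy point remains.
\item To obtain $b^{\rm no}$, draw $r$ uniformly from $\mathbb Z_N$ and let $H_r=\{v:\sum_jv_j=r\}$. Mark each point of $H_r$ independently with probability $p$. Every line meets $H_r$ in exactly one point, and it gets label one exactly when that point is marked.
\end{itemize}
Write $\cA^{\rm yes}$ and $\cA^{\rm no}$ for the last two mechanisms.

\begin{lemma}\label{lem:yes}
The mechanism $\cA^{\rm yes}$ is always $(\log\lambda+\tau)$-DP, and its laws on any two neighbors are within $\tau$ in total variation.
\end{lemma}

\begin{proof}
Let $w_j=\lambda^{s_j(D)}$ and $w_j'=\lambda^{s_j(D')}$ for neighbors $D,D'$, with sums $Z,Z'\ge m$. Changing record $i$ affects only the first term of $s_i$, and only the second term of $s_j$ for $j\ne i$. So $w_j\le\lambda w'_j$ for every $j$. As no point is heavy, at most $1+4pm\le5pm$ scores differ. Hence $\|w-w'\|_1\le\tau m$. It follows that $Z'/Z\le1+\tau\le e^\tau$ and that $\TV(P_D,P_{D'})\le\|w-w'\|_1/Z\le\tau$.
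\end{proof}

\begin{lemma}\label{lem:no}
With probability at least $1-7m^3e^{-pm/6}$, every trade-off function $g$ satisfies
\[
d_\mu(\cA^{\rm no},g)\ge\frac{p^2}{2}\Big[\lambda^2(1-\tau)-m\big(1-g(1/m)\big)\Big].
\]
\end{lemma}

\begin{proof}
Let $\mathcal U=\{D:\sum_js_j(D)>4pm\}$. If $v\notin H_r$, the lines through $v$ meet $H_r$ in distinct points, so their labels are independent given $r$. Applying the Chernoff bound to both terms of the scores gives
\[
\E\,\mu(\mathcal U)\le1/N+2e^{-pm/3}\le3e^{-pm/6}.
\]
By Markov's inequality, $\mu(\mathcal U)\le p^3/2$ except with probability $6m^3e^{-pm/6}$. At least a fraction $p/2$ of $H_r$ is marked, except with probability $\exp(-pN^{m-1}/8)\le e^{-pm/6}$. Fix a labeling with both properties.

Draw $D^*=(t,v)$ with $t$ uniform and $v$ an independent uniform marked point. Form $D^j$ by replacing record $j$ with $(1,v_j')$, where $v'_j$ is uniform. Then $s_j(D^j)=2$. Marked points correspond bijectively to lines in direction $j$ with label one. So the law of $D^j$ is $\mu$ conditioned on $\{t_j=1,\ b(j,v_{-j})=1\}$, and its density with respect to $\mu$ is at most $2/p^2$.

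In particular $\PP(D^j\in\mathcal U)\le p$. Outside $\mathcal U$, the normalizing constant is at most $m(1+4\lambda^2p)$. Thus
\begin{equation}\label{eq:large}
\sum_j\E\,P_{D^j}(j)\ge\frac{(1-p)\lambda^2}{1+4\lambda^2p}\ge\lambda^2(1-\tau).
\end{equation}

Let $\cB$ be any $g$-DP mechanism, with laws $B_D$. Each $D^j$ is a neighbor of $D^*$, and $1-g$ is concave. Hence
\begin{equation}\label{eq:small}
\sum_jB_{D^j}(j)\le\sum_j\big(1-g(B_{D^*}(j))\big)\le m\big(1-g(1/m)\big).
\end{equation}
On the other hand, the density bound gives
\[
\sum_j\E\big[P_{D^j}(j)-B_{D^j}(j)\big]\le\frac2{p^2}\,\E_{D\sim\mu}\sum_j\big(P_D(j)-B_D(j)\big)_+=\frac2{p^2}\,\E_\mu\TV(P_D,B_D).
\]
Combining this with \eqref{eq:large} and \eqref{eq:small} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ind}
For an auditor that inspects at most $Q$ datasets, the acceptance probabilities on $\cA^{\rm yes}$ and $\cA^{\rm no}$ differ by at most $3Q^2m^2e^{-pm/6}$.
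\end{lemma}

\begin{proof}
The law $P_D$ is determined by $D$ and $m$ labels. After fixing the auditor's coins, it suffices to consider a decision tree that reads the labels of at most $q=Qm$ distinct lines.

Its runs on $b^{\rm rand}$ and $b^{\rm yes}$ agree unless, on $b^{\rm rand}$, it reads a line containing a heavy point. When a line is about to be read, call a point on it \emph{new} if it lies on no line read earlier. None of the lines through a new point has been read. So, conditionally on the past, that point is heavy with probability at most $e^{-pm/3}$. Every point on a line that is read is new at some step, and each step has at most $N$ new points. The two runs therefore differ with probability at most $qNe^{-pm/3}$.

Next, the labels of $b^{\rm no}$ can be generated on demand. They are fresh Bernoulli variables until the tree reads two lines that meet $H_r$ in the same point. Couple this run with a run on $b^{\rm rand}$ that is independent of $r$. Two distinct lines share at most one point, and a given point lies in $H_r$ with probability $1/N$. So these runs differ with probability at most $q^2/(2N)$.

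Since $e^{pm/6}\le N\le2e^{pm/6}$, the two bounds sum to at most $3q^2e^{-pm/6}$.
\end{proof}

Suppose that $\cA^{\rm yes}$ is always $f$-DP and that the bound in Lemma~\ref{lem:no} exceeds $\rho$. Lemmas~\ref{lem:no} and~\ref{lem:ind} then give, for $Q\ge1$,
\begin{equation}\label{eq:sum}
\EI(\pi,f)+\EII(\pi,g,\rho)\ge1-10Q^2m^3e^{-pm/6}.
\end{equation}
It remains to choose the parameters. Both statements weaken as $c$ decreases, so we may choose $c$ separately for each.

\paragraph{Part (a).} Let $\log\lambda=(2+L)\varepsilon/4$, so that $\log\lambda<\varepsilon$ and $\lambda^2>e^{L\varepsilon}$. Choose a constant $p$ so small that
\[
\log\lambda+\tau\le\varepsilon,\qquad 2\Delta:=\lambda^2(1-\tau)-e^{L\varepsilon}>0 .
\]
Take $0<c<\min\{p^2\Delta/2,\ p/18\}$. For $g=f_{L\varepsilon,c/m}$ we have $m(1-g(1/m))\le e^{L\varepsilon}+c\le e^{L\varepsilon}+\Delta$. The bound in Lemma~\ref{lem:no} is then at least $p^2\Delta/2>c$. Lemma~\ref{lem:yes} and \eqref{eq:sum} prove (a).

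\paragraph{Part (b).} Write $h_\zeta=1-G_\zeta$. The Gaussian tail estimate gives
\begin{equation}\label{eq:tail}
\log\big(h_\zeta(x)/x\big)=(1+o(1))\,\zeta\sqrt{2\log(1/x)}\qquad\text{as }x\to0 .
\end{equation}
Choose $a\in(L/2,1)$ and $c>0$ with $1-2c>a^2$. Set
\[
\lambda=\exp\big(a\zeta\sqrt{2\log m}\big),\qquad 1/p=\lceil m^{1-2c}\rceil .
\]
Then $\tau=m^{-(1-2c)+o(1)}$. By \eqref{eq:tail}, $h_\zeta(\tau)/\tau\ge\lambda e^\tau\ge2$ for large $m$.

We check that $\cA^{\rm yes}$ is $G_\zeta$-DP. Let $x,y$ be the probabilities of an event on two neighbors. We need $y\le h_\zeta(x)$, and we use Lemma~\ref{lem:yes} and the concavity of $h_\zeta$.
\begin{itemize}
\item If $x\le\tau$, then $y\le\lambda e^\tau x\le xh_\zeta(\tau)/\tau\le h_\zeta(x)$.
\item If $\tau\le x\le1/2$, then $y\le x+\tau\le h_\zeta(x)$, because $h_\zeta(x)-x\ge\tau$ at both endpoints for large $m$.
\item If $1/2<x<y$, apply the previous cases to the complementary event with the datasets exchanged. This gives $1-x\le h_\zeta(1-y)$, which is equivalent to $y\le h_\zeta(x)$.
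\end{itemize}
The case $y\le x$ is trivial.

By \eqref{eq:tail} again, $m\,h_{L\zeta}(1/m)=\exp((L+o(1))\zeta\sqrt{2\log m})=o(\lambda^2)$. So the bound in Lemma~\ref{lem:no} eventually exceeds $p^2\ge m^{-2}$. Since $pm\ge m^{2c}/2$, inequality \eqref{eq:sum} proves (b). \qed

\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

Write $F_P(y)=P((-\infty,y])$ and $S_P=1-F_P$. We begin with three consequences of the Neyman--Pearson lemma.

\begin{lemma}\label{lem:order}
Let $P\preceq Q$.
\begin{enumerate}
\item[(i)] $S_Q(y)-S_P(y)\ge\TV(P,Q)\min\{S_P(y),1-S_P(y)\}$ for all $y$. In particular $F_P\ge F_Q$.
\item[(ii)] If $(F_P(y),F_Q(y))\in K_\gamma$ for all $y$, then $P,Q$ are $\gamma$-compatible.
\item[(iii)] If $P,Q$ are $\gamma$-compatible and $P\preceq P'\preceq Q'\preceq Q$, then so are $P',Q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $h(x)$ be the largest power against $Q$ at level $x$ under $P$. The function $h(x)-x$ is concave and nonnegative, with maximum $\TV(P,Q)$. So it is at least $\TV(P,Q)\min\{x,1-x\}$. If $S_P(y)>0$, then $(y,\infty)$ is a likelihood ratio region with finite threshold, and $S_Q(y)=h(S_P(y))$. If $S_P(y)=0$, the claim is trivial.

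(ii) Every linear function of $(P(E),Q(E))$ is maximized by a half-line, the empty set or $\R$. The corresponding points lie in $K_\gamma$, by closedness and the symmetry under complements. Convexity gives the claim.

(iii) By (i), at each $y$ the point $(F_{P'},F_{Q'})$ lies in the triangle with vertices $(F_P,F_Q)$, $(F_P,F_P)$ and $(F_Q,F_Q)$. These lie in $K_\gamma$, so (ii) applies.
\end{proof}

Under Assumption~\ref{as:mlr}, define a path of laws by
\begin{equation}\label{eq:path}
P_{a+t}=(1-t)P^{(a)}+tP^{(a+1)}\quad(a=0,\dots,J-1,\ 0\le t\le1),\qquad P_\theta=P^{(J)}\quad(\theta\ge J).
\end{equation}
The difference between the two sides of \eqref{eq:lr} is bilinear and antisymmetric in $(p,q)$. Hence $P_\theta\preceq P_{\theta'}$ for $\theta\le\theta'$. Also $\TV(P_\theta,P_{\theta'})\le|\theta-\theta'|$.

The next lemma gives a single change of variables that makes every law in the family regular.

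\begin{lemma}[Normal form]\label{lem:normal}
Under Assumption~\ref{as:mlr}, there are an integer $\ell$, a Markov kernel from $\R$ to $(0,\ell)$, and a map $Y:(0,\ell)\to\R$, none depending on $D$, with the following properties. The kernel sends $P_D$ to a law with Lebesgue density $g_D$, and $Y$ sends that law back to $P_D$. Moreover:
\begin{enumerate}
\item[(i)] outside a null set, the function $g_D$ has total variation at most $12$;
\item[(ii)] for some integer $j_D$ and all $w\ge0$, the mass of $g_D$ outside $[j_D-w,j_D+w]$ is at most $70(2/3)^w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose anchors along the path \eqref{eq:path}. Start with $A_0=P_0$. Let $A_{l+1}$ be the first later law at total variation distance $1/2$ from $A_l$. If there is none, set $A_{l+1}=P_J$ and stop. This gives finitely many anchors $A_0,\dots,A_{\ell-1}$, with densities $a_l$. Consecutive anchors are at distance exactly $1/2$, except that the last distance may be smaller.

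Let $P=P_D$, with density $p$, lie between $A_j$ and $A_{j+1}$ on the path, and put $j_D=j$. Integrating \eqref{eq:lr} gives $pS_{A_j}\le a_jS_P\le a_j$ and $pF_{A_{j+1}}\le a_{j+1}F_P\le a_{j+1}$. Since $S_{A_j}+F_{A_{j+1}}\ge1/2$, we obtain
\begin{equation}\label{eq:dom}
p\le2(a_j+a_{j+1}).
\end{equation}

Let $a=\sum_la_l$. Let $Y$ be the nondecreasing quantile map that sends Lebesgue measure on $(0,\ell)$ to $\sum_lA_l$. Take as the kernel the conditional law of a uniform $z\in(0,\ell)$ given $Y(z)$. It sends $P$ to the density $g_D=(p/a)\circ Y$, and $Y$ reverses it. The transformation preserves the order $\preceq$ and all total variation distances in the family.

(i) As $Y$ is monotone, it suffices to bound the variation of $p/a$ on $\{a>0\}$. If $p$ vanishes at a point between two points where it is positive, then \eqref{eq:lr} forces every $a_l$ to vanish there. So $\{p>0\}$ is an interval within $\{a>0\}$. On it, $a/p=U_-+U_+$, where
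\[
U_-=\sum_{l\le j}a_l/p\ \text{ is nonincreasing},\qquad U_+=\sum_{l>j}a_l/p\ \text{ is nondecreasing}.
\]
By \eqref{eq:dom}, $p/a=\varphi(U_-+U_+)$ with $\varphi(t)=\min\{2,1/t\}$. For $s\ge0$ we have $|\varphi'(t+s)|\le\min\{4,t^{-2}\}$, whose integral over $t>0$ is $4$. Each of the two monotone arguments therefore contributes at most $4$ to the variation. The two ends of the interval contribute at most $2$ each.

(ii) Work with the transformed laws. Fix $z\in(0,\ell)$ and put $s_l=S_{A_l}(z)$. The anchors now sum to Lebesgue measure, so $z=\sum_l(1-s_l)$. By Lemma~\ref{lem:order}(i), the sequence $s_l$ is nondecreasing, and every step but the last satisfies
\[
s_{l+1}\ge s_l+\tfrac12\min\{s_l,1-s_l\}.
\]
Let $k$ be the number of indices with $s_l\le1/2$. Iterating, and allowing for the one exceptional step, gives
\[
s_l\le2(2/3)^{k-l},\qquad 1-s_l\le2(2/3)^{l-k}\qquad\text{for all }l .
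\]
Since $z-k=\sum_{l\ge k}(1-s_l)-\sum_{l<k}s_l$, we get $|z-k|\le6$. Therefore
\[
S_P(z)\le s_{j+1}\le2(2/3)^{z-j-7},\qquad F_P(z)\le1-s_j\le2(2/3)^{j-z-6}.
\]
The claim follows because $4(3/2)^7<70$.
\end{proof}

We now construct $\cB$. Let $w=\lceil\log_{3/2}(70/\gamma)\rceil$. Cut $(0,\ell)$ into consecutively numbered bins of length $1/\lceil1/\eta\rceil$. Let $W_D$ be the set of bins inside $[j_D-w,j_D+w]$. It consists of at most
\[
B=2w\lceil1/\eta\rceil\le4w/\eta
\]
consecutive bins, and has $g_D$-mass at least $1-\gamma$. Let $Q_D$ be the law of the bin under $g_D$, conditioned on $W_D$. Conditioning changes the law by at most $\gamma$ in total variation, so $Q_D,Q_{D'}$ are $2\gamma$-compatible for all neighbors.

The windows of two neighbors intersect. Otherwise $(0,1)\in K_{2\gamma}$. But no point with $x<x_f$ and $1-y<x_f$ lies in $K$, and $2\gamma<\kappa\le x_f$ by \eqref{eq:cond}.

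Define a law $R_D$ on the bins and one extra symbol $\bot$ by
\[
R_D(b)=\beta\exp\big(-\kappa\,\mathrm{dist}(b,W_D)/B\big),\qquad\beta=\frac{\kappa}{12B},
\]
with the remaining mass on $\bot$. Here distance is measured between bin numbers. The bins receive total mass at most $\beta(B+2B/\kappa)\le1/4$. Since neighboring windows intersect, $R_D(b)\le e^\kappa R_{D'}(b)$ for every bin $b$.

We claim that
\[
M_D=(1-\eta)Q_D+\eta R_D
\]
is exactly $f$-DP. The region $K$ contains $(0,0)$, $(x_f,1-x_f)$ and $(1-x_f,x_f)$. Hence it contains the triangle
\[
\mathcal T=\{(x,y):\ |x-y|\le2\kappa(x+y),\ x+y\le1\}.
\]
Fix neighbors $D,D'$ and an event $E$. By the symmetry under complements we may assume $\bot\notin E$. Put $(x,y)=(R_D(E),R_{D'}(E))$ and $s=x+y$. Then $s\le1/2$ and $|x-y|\le s\tanh(\kappa/2)\le\kappa s/2$, so $(x,y)\in\mathcal T$.

If $E$ misses $W_D\cup W_{D'}$, then $(M_D(E),M_{D'}(E))=\eta(x,y)\in K$.

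Otherwise $s\ge\beta$. Write $(Q_D(E),Q_{D'}(E))=\mathbf k+\mathbf e$ with $\mathbf k\in K$ and $\|\mathbf e\|_\infty\le2\gamma$. Then
\[
(M_D(E),M_{D'}(E))=(1-\eta)\mathbf k+\eta(x',y'),\qquad \|(x',y')-(x,y)\|_\infty\le\frac{2\gamma}\eta\le\frac{\kappa\beta}2\le\frac{\kappa s}2,
\]
where the middle inequality follows from \eqref{eq:cond} and $B\le4w/\eta$. Thus $|x'-y'|\le3\kappa s/2$. Since $\kappa\le1/4$, we also have $3s/4\le x'+y'\le1$. So $(x',y')\in\mathcal T$, and convexity of $K$ proves the claim.

Finally, $\cB$ draws from $M_D$. On a bin, it outputs $Y(z)$ for a uniform $z$ in that bin. On $\bot$, it outputs $Y(z)$ for a uniform $z\in(0,\ell)$. This post-processing does not depend on $D$, so $\cB$ is $f$-DP. By Lemma~\ref{lem:normal}(i), averaging $g_D$ over bins changes it by at most $12\eta$ in $L^1$. Adding the costs of conditioning and mixing gives
\[
\TV(\cA(D),\cB(D))\le6\eta+\gamma+\eta\le8\eta .\tag*{\qedsymbol}
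\]

\section{Proof of Theorem \ref{thm:mlr}}\label{app:mlr}

The first lemma is a continuous, approximate version of the numerical representation of semiorders \cite{SS}.

\begin{lemma}\label{lem:straight}
For the path \eqref{eq:path} and any $\gamma>0$, there is an increasing homeomorphism $\psi$ of $[0,\infty)$ such that:
\begin{enumerate}
\item[(i)] if $\theta,\theta'\in[0,J]$ and $P_\theta,P_{\theta'}$ are $\gamma$-compatible, then $|\psi(\theta)-\psi(\theta')|\le1$;
\item[(ii)] if $|\psi(\theta)-\psi(\theta')|\le1$, then $P_\theta,P_{\theta'}$ are $2\gamma$-compatible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_0(\theta)$ be the largest $\theta'\in[\theta,\theta+J]$ such that $P_\theta,P_{\theta'}$ are $\gamma$-compatible. It exists by closedness, and is nondecreasing by Lemma~\ref{lem:order}(iii). Put
\[
\Gamma(\theta)=\frac1\gamma\int_\theta^{\theta+\gamma}\Gamma_0(s)\,ds+\frac{\gamma\theta}{1+\theta}.
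\]
This function is continuous and strictly increasing, and
\[
\max\{\Gamma_0(\theta),\ \theta+\gamma/2\}\le\Gamma(\theta)\le\Gamma_0(\theta+\gamma)+\gamma .
\]
Let $\psi$ map $[0,\Gamma(0)]$ linearly onto $[0,1]$, and extend it by $\psi(\Gamma(\theta))=\psi(\theta)+1$. The iterates of $0$ under $\Gamma$ tend to infinity, so this defines a homeomorphism of $[0,\infty)$.

For $\theta\le\theta'$, we have $\psi(\theta')-\psi(\theta)\le1$ exactly when $\theta'\le\Gamma(\theta)$. This gives (i). For (ii), the laws at $\theta+\gamma$ and $\Gamma_0(\theta+\gamma)$ are $\gamma$-compatible. Moving each parameter by $\gamma$ shows that the laws at $\theta$ and $\Gamma_0(\theta+\gamma)+\gamma$ are $2\gamma$-compatible. Now apply Lemma~\ref{lem:order}(iii).
\end{proof}

We next use the additive setting of Lemma~\ref{lem:clip}. Let $d_H$ be the Hamming distance. For $u:\cX\to\R$, let $\Delta_i(u)$ be the minimum of $\mu(u\ne v)$ over $i$-regular $v$. Let $\Delta(u)$ be the minimum over functions $v$ that are $1$-Lipschitz for $d_H$. The proof below follows the matching and telescoping strategy of \cite{CDJS}.

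\begin{lemma}\label{lem:dim}
$\Delta(u)\le8\sum_{i=1}^m\Delta_i(u)$.
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\dots,m\}$, an \emph{$S$-plan} is a nonnegative measure $\omega$ on ordered pairs $(D,D')$ that agree outside $S$, with both marginals at most $\mu$. Its gain is
\[
\sum\omega(D,D')\big(u(D)-u(D')-d_H(D,D')\big).
\]
Let $W_S(u)$ be the maximal gain, and let $c_S(u)$ be the least total mass of a plan attaining it. Note that $c_\emptyset(u)=0$. We prove three facts.

\emph{Fact 1: $\Delta(u)\le2c_{\{1,\dots,m\}}(u)$.} Take an optimal plan of least mass. Remove the datasets at which either marginal equals $\mu$. Their measure is at most twice the mass of the plan. No remaining pair has positive gain, since its weight could otherwise be increased. So $u$ is $1$-Lipschitz on the remaining set. If that set is empty, the bound is trivial. Otherwise $u$ extends to $\cX$ as $\max_{D'}\{u(D')-d_H(\cdot,D')\}$, with $D'$ ranging over that set.

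\emph{Fact 2: if $u$ is $i$-regular, then $c_{S\cup\{i\}}(u)\le c_S(u)$.} By linear programming duality, $W_S(u)$ is the minimum of $\E_\mu(a+b)$ over functions $a,b\ge0$ such that
\[
a(D)+b(D')\ge u(D)-u(D')-d_H(D,D')
\]
for all pairs agreeing outside $S$. This minimum equals
\begin{equation}\label{eq:dual}
\min\{\E_\mu|u-v|:\ v\text{ is $j$-regular for all }j\in S\}.
\end{equation}
Indeed, given $v$, take $a=(u-v)_+$ and $b=(v-u)_+$. Conversely, given $a,b$, take $v(D)=\max_{D'}\{u(D')-a(D')-d_H(D,D')\}$ over $D'$ agreeing with $D$ outside $S$. This $v$ is admissible and satisfies $u-a\le v\le u+b$.

Let $v$ attain \eqref{eq:dual}. By Lemma~\ref{lem:clip}, $T_iv$ is admissible for $S\cup\{i\}$, and
\[
\E_\mu|u-T_iv|=\E_\mu|T_iu-T_iv|\le\E_\mu|u-v| .
\]
Hence $W_{S\cup\{i\}}(u)=W_S(u)$. Every optimal $S$-plan is then an optimal $(S\cup\{i\})$-plan, which proves Fact 2.

\emph{Fact 3: $|c_S(u)-c_S(v)|\le2\mu(u\ne v)$.} Let $\omega,\omega'$ be optimal plans of least mass for $u,v$. View $\omega-\omega'$ as a flow between two copies of $\cX$, with positive entries directed from left to right and negative entries from right to left. Decompose this flow into weighted simple cycles and simple paths, each path running from a node with net outflow to a node with net inflow.

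Each piece defines a signed measure $\xi$ on pairs, whose total mass is at most the weight of the piece in absolute value. Both $\omega-\xi$ and $\omega'+\xi$ are $S$-plans, because their entries and marginals lie between those of $\omega$ and $\omega'$.

Suppose that a piece avoids both copies of $\{u\ne v\}$. Its gain is then the same for $u$ and $v$, so optimality of both plans forces that gain to be zero. Minimality of both masses then forces $\xi$ to have total mass zero. The pieces that visit a given copy of $D$ have total weight equal to the larger of its inflow and outflow, which is at most $\mu(D)$. Summing over both copies of $\{u\ne v\}$ proves Fact 3.

Now let $u_i$ attain $\Delta_i(u)$. Facts 2 and 3 give
\[
c_{S\cup\{i\}}(u)\le c_{S\cup\{i\}}(u_i)+2\Delta_i(u)\le c_S(u_i)+2\Delta_i(u)\le c_S(u)+4\Delta_i(u).
\]
Add the coordinates one at a time and apply Fact 1.
\end{proof}

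\paragraph{Cost and type I error.} The algorithm inspects at most $N\log_2N$ datasets, with $n$ runs each. This gives the stated cost. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that $\PP(\|\widehat F-F\|_\infty>t)\le2e^{-2nt^2}$. So, with probability at least $1-\alpha/2$, all empirical CDFs are accurate to $\gamma/2$.

On this event, an $f$-DP mechanism is accepted, because datasets in the same group are neighbors. Under Assumption~\ref{as:mlr}, Lemma~\ref{lem:order}(ii) shows that on the same event the algorithm rejects whenever a group contains two laws that are not $\gamma$-compatible.

\paragraph{Type II error.} Suppose that Assumption~\ref{as:mlr} holds and $d_\mu(\cA,f)>\rho$. Write $\cA(D)=P_{\theta(D)}$ with $\theta(D)\in\{0,\dots,J\}$, and let $u=\psi\circ\theta$.

Let $\bar u$ attain $\Delta(u)$. Replacing it by $\max\{\bar u,0\}$, we may assume it is nonnegative. The mechanism
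\[
\bar\cA(D)=P_{\psi^{-1}(\bar u(D))}
\]
satisfies Assumption~\ref{as:mlr} and agrees with $\cA$ outside a set of measure $\Delta(u)$. By Lemma~\ref{lem:straight}(ii), its laws on all neighbors are $2\gamma$-compatible. If $c_0$ is small enough, \eqref{eq:cond} holds with $2\gamma$ in place of $\gamma$ and with $\eta=\rho/16$. Theorem~\ref{thm:stable} then gives $d_\mu(\cA,f)\le\Delta(u)+\rho/2$. Hence $\Delta(u)>\rho/2$.

For an $i$-line, let $q=\min_s\mu_i(u\notin[s,s+1])$. The mean of $q$ over $i$-lines is $\Delta_i(u)$. By Lemma~\ref{lem:dim}, the random line drawn by the algorithm satisfies
\[
\E q>\frac{\rho}{16m}.
\]

On a line with $q>0$, let $s$ be the least value with $\mu_i(u\le s)\ge q/2$. Then $\mu_i(u<s)<q/2$, and so $\mu_i(u>s+1)\ge q/2$. A group of size $r\ge4/q$ meets both $\{u\le s\}$ and $\{u>s+1\}$ with probability at least $1-2e^{-2}>1/2$. By Lemma~\ref{lem:straight}(i), it then contains two laws that are not $\gamma$-compatible.

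If $q\ge4/N$, some group size used by the algorithm lies in $[4/q,8/q)$. The groups are independent, so the probability that none contains such a pair is at most
\[
\exp\Big(-\frac12\sum_r\frac Nr\,\PP(q\ge4/r)\Big)\le\exp\Big(-\frac N{16}\Big(\E q-\frac4N\Big)\Big)\le\exp\Big(\frac14-\frac{N\rho}{256m}\Big)\le\frac\alpha2 .
\]
Adding the failure probability of the CDF estimates completes the proof. \qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

We use the construction of \cite{JR} and the communication method of \cite{BBM}. Let $c=\max\{t:(1/2,1/2+t)\in K\}\in(0,1/2]$.

The point $(1/2-c,1/2+c)$ is not in $K$. If $c=1/2$, this holds because $f(0)>0$. If $c<1/2$ and the point were in $K$, the segment joining it to $(1,1)$ would contradict the maximality of $c$. Let $\Delta>0$ be its $\ell_\infty$ distance from $K$.

For $S,T\subseteq\{1,\dots,m\}$, let $\chi_S(D)=(-1)^{\sum_{i\in S}D_i}$, and let $\cA_{S,T}$ output a bit with mean
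\[
\tfrac12+\tfrac c2\big(\chi_S(D)+\chi_T(D)\big).
\]
If $S\cap T=\emptyset$, changing one record changes at most one character. The two means are then equal or form a pair $\{1/2,1/2\pm c\}$, so $\cA_{S,T}$ is $f$-DP.

If $i\in S\cap T$, then on at least half of the $i$-lines the two means are $1/2-c$ and $1/2+c$. Any $f$-DP mechanism differs from $\cA_{S,T}$ by at least $\Delta$ in total variation at one end of each such line. So $d_\mu(\cA_{S,T},f)\ge\Delta/4$. Take $\rho_f=\Delta/5$.

Two parties holding $S$ and $T$ can simulate each inspected dataset by exchanging two bits and using shared randomness. An auditor with both errors at most $1/3$ thus decides whether $S\cap T=\emptyset$. Any protocol that does so with error $1/3$ exchanges $\Omega(m)$ bits \cite{KS}. \qed

\end{document}
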